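# On the Evaluation of the Kullback–Leibler Divergence Between Gauss Mixtures at Nearly the Cost of a Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract—The asymptotic likelihood approximation (ALA) of Vasconcelos compares two Gauss mixtures in closed form, but its exactness rests on two conditions that nondegenerate mixtures cannot meet. We remove both conditions at the price of a factor that, for a fixed number of components, is polylogarithmic in the dimension and the inverse error. For mixtures of at most $K$ components in $\mathbb R^n$, with parameters of word length $\ell$, we show that 1) the Kullback–Leibler (KL) divergence can be computed deterministically, to relative error $2^{-b}$, in $n\,(K+\ell+b+\log n)^{O(K)}$ bit operations when the covariances are diagonal, and with $n^3$ in place of the leading $n$ when they are arbitrary; and 2) under the exponential time hypothesis, the exponent $O(K)$ cannot be lowered to $o(K)$, even for diagonal covariances.**

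**Index Terms—Characteristic function, computational complexity, Gauss mixture (GM), Kullback–Leibler (KL) divergence, probabilistic retrieval, quadratic forms.**

## I. Introduction

A probabilistic retrieval system describes each database item by a density, and ranks the items by the likelihood that they assign to the query. For long queries, this amounts to ranking by KL divergence from the query density. Gauss mixtures (GMs) are attractive models for the purpose, since they remain compact in high dimensions. Their drawback is that the divergence involves the logarithm of a sum, integrated over the whole feature space.

Vasconcelos [1] solved the ranking problem in the limit of vanishing covariances, where a GM becomes a vector quantizer (VQ). From this limit he derived a closed form for general GMs, the ALA, and showed that it is exact under two conditions of nonoverlap [1, Theorem 4]. As he points out, the conditions hold strictly only in the VQ limit. Later methods have had to choose between a closed form, whose error cannot be reduced, and sampling or quadrature, whose cost grows exponentially with the number of correct bits or with the dimension.

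We show that, for mixtures with few components, this choice is unnecessary. The true similarity can be computed to any precision, with no assumption on overlap, and the number of components enters the cost only as the exponent of a *logarithmic* quantity. Suppose, for example, that the word length and the number of output bits are polylogarithmic in $n$, and that there are $o(\log n/\log\log n)$ components with diagonal covariances. The cost is then $n^{1+o(1)}$, essentially that of reading the input. We also show that the exponent has the optimal order.

The main idea is a compression of the characteristic function of $K$ quadratic forms. Although this function involves an $n\times n$ determinant, its logarithm is approximated, wherever the function is not negligible, by a rational function whose degree is only polylogarithmic in $n$.

Section II reviews the problem and earlier work. Section III constructs the compression, and Section IV derives the algorithm from it. Section V contains the lower bound, and Section VI discusses limitations. Proofs are collected in the appendixes.

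## II. Probabilistic Retrieval With Gauss Mixtures

Let $\mathcal G(x,\mu,\Sigma)$ be the Gaussian density on $\mathbb R^n$. The query and database densities are

$$P(x)=\sum_{j=1}^{C}p_j\,\mathcal G(x,\mu_j,\Sigma_j),\qquad Q(x)=\sum_{k=1}^{K}w_k\,\mathcal G(x,m_k,\Lambda_k),$$

with positive weights. The similarity function is the expected log (EL)

$$\mathrm{EL}(P\|Q)=\int P(x)\log Q(x)\,dx,$$

and $\mathrm{KL}(P\|Q)=\mathrm{EL}(P\|P)-\mathrm{EL}(P\|Q)$. We write $\mathbb E_j$ for expectation under the $j$th query component.

### A. The Asymptotic Likelihood Approximation

Given nonempty sets $S_j\subset\{1,\dots,K\}$, define

$$\mathrm{EL}_S(P\|Q)=\sum_j p_j\,\mathbb E_j\log\sum_{k\in S_j}w_k\,\mathcal G(x,m_k,\Lambda_k).\tag{1}$$

If $Q(S_j|x)$ is the posterior probability of the components in $S_j$, Bayes' rule gives

$$\mathrm{EL}(P\|Q)-\mathrm{EL}_S(P\|Q)=\sum_jp_j\,\mathbb E_j[-\log Q(S_j|x)].\tag{2}$$

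The ALA is (1) with each $S_j$ a singleton, chosen by a matching rule. The two conditions of [1, Theorem 4] are that the posteriors of $Q$ define a hard partition, and that each query component is supported in one of its cells. They make (2) vanish. For positive definite covariances and $K\ge2$, however, (2) is strictly positive for every choice of singletons.

The ALA takes $O(CKn)$ arithmetic operations for diagonal covariances. For full covariances it takes $O(CKn^2)$, after $O(Kn^3)$ operations to factor the $\Lambda_k$ by elimination.

### B. Other Methods

Further closed forms and bounds appear in [2]–[5], and Furuya *et al.* [6] bound the error of the corresponding entropy approximation in terms of the separation of the components. These formulas cannot be refined to a prescribed accuracy. Nielsen and Sun [7] give guaranteed bounds in one dimension, and Dahlke and Pacheco [8] give convergent polynomial approximations of the entropy. Monte Carlo integration needs on the order of $4^b$ samples for $b$ bits. Tensor-product quadrature, as in [9], needs a number of nodes exponential in the dimension. For the total variation distance between two single Gaussians, [10] achieves relative error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$.

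The closest algorithmic result that we know is due to De, Diakonikolas, and Servedio [11]. They approximate the expectation of a Boolean function of the signs of $K$ quadratic polynomials, in time equal to a fixed polynomial in $n$ times a factor exponential in $K$ and $1/\epsilon$. We borrow their idea of separating a few large eigenvalues from a regular remainder. They apply a central limit theorem to the remainder, whereas we keep it inside an entire function and interpolate. This is what permits a polylogarithmic dependence on $1/\epsilon$. Handling quadratic forms through determinants is classical [12], [13].

### C. Model of Computation

The mixtures have *word length* $\ell$ if every parameter is a ratio of $\ell$-bit integers and all covariance eigenvalues lie in $[2^{-\ell},2^\ell]$. We count bit operations on a random access machine. For a target error $2^{-b}$, put

$$N=K+\ell+b+\lceil\log_2(2nC)\rceil,\qquad M(n)=\begin{cases}n,&\text{if all covariances are diagonal}\\ n^3,&\text{otherwise.}\end{cases}$$

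All constants implicit in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. In particular, they do not depend on $K$.

A polynomial has *size* at most $s$ if its degree is at most $s$ and its coefficients are $s$-bit integers, or Gaussian integers, divided by a common $s$-bit integer. We use the standard facts that elementary functions, the gamma function on rationals in $(0,1)$, and roots of univariate polynomials can be approximated in time polynomial in the input length and the number of bits [14], [15].

## III. Eliminating the Dimension

### A. The Characteristic Function

It suffices to evaluate $J=\mathbb E_j\log Q$ for one query component at a time. After whitening that component,

$$J=\mathbb E\,F(q(Z)),\qquad F(y)=\log\sum_{k=1}^Ke^{y_k},\tag{3}$$

where $Z$ is standard normal and $q=(q_1,\dots,q_K)$ consists of quadratic polynomials with coefficients bounded by $2^{O(N)}$. Cholesky factorization yields these coefficients to $O(N)$ bits in time $M(n)\,\mathrm{poly}(N)$.

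Let $\eta=2^{-cN}$, with $c$ a large constant. Round the coefficients to multiples of $\eta$, and add $\eta Z_{n+k}$ to $q_k$, where $Z_{n+1},\dots,Z_{n+K}$ are new independent standard normals. Since $F$ is 1-Lipschitz in the maximum norm, this changes $J$ by at most $2^{-b-2}$. From now on, $q$ and $J$ refer to the modified polynomials.

For $t\in\mathbb R^K$, write

$$t\cdot q(Z)=\tfrac12Z^TA(t)Z+a(t)^TZ+c(t),$$

with $A(t)$ symmetric and $A,a,c$ linear in $t$. If the covariances are diagonal, so is $A(t)$. Let $\lambda_j$ be the eigenvalues of $A(t)$, and $a_j$ the coordinates of $a(t)$ in an orthonormal eigenbasis. Then $\mathbb E\,e^{\mathrm i t\cdot q(Z)}=e^{\psi(t)}$, where

$$\psi(t)=\mathrm i\,c(t)-\frac12\sum_j\log(1-\mathrm i\lambda_j)-\frac12\sum_j\frac{a_j^2}{1-\mathrm i\lambda_j}\tag{4}$$

and the logarithms are principal. The decay of the characteristic function is measured by

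$$u(t)=-\operatorname{Re}\psi(t)=\frac14\sum_j\log(1+\lambda_j^2)+\frac12\sum_j\frac{a_j^2}{1+\lambda_j^2}\ \ge\ \frac{\eta^2|t|^2}{2}.\tag{5}$$

The function $u$ is nondecreasing along rays from the origin.

### B. A Rational Surrogate

If $u(t)$ is moderate, (5) shows that $A(t)$ is the sum of a matrix of low rank and a matrix of moderate Frobenius norm. This structure survives linear combinations, and it bounds determinants independently of the dimension.

*Lemma 1:* If $S$ and $H$ are complex square matrices and $\operatorname{rank}H\le r$, then

$$|\det(I+S+H)|\le(1+\|S+H\|)^r\exp\Big(\operatorname{Re}\operatorname{tr}S+\tfrac12\|S\|_F^2+\tfrac r2\Big).$$

*Proof:* See Appendix I.

Let $h,h'\ge N$ be integers bounded by $\mathrm{poly}(N)$. A *frame* is an invertible $K\times K$ matrix $T$, with rational entries of $\mathrm{poly}(N)$ bits, whose columns satisfy $u(t_k)\le h+3$. By (5), its entries are bounded by $2^{O(N)}$.

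*Lemma 2:* Given a frame $T$, one can compute in time $M(n)N^{O(K)}$ a complex polynomial $U$ and a real polynomial $V$, both of size $\mathrm{poly}(N)$, such that $\tilde\psi=U/V$ satisfies

$$V(z)\ge1,\qquad|\tilde\psi(z)-\psi(Tz)|\le2^{-h'},\qquad\forall z\in[-4,4]^K.$$

*Proof:* See Appendix II.

The set $\{u\le h\}$ need not be convex, and may have exponentially thin arms. A single frame nevertheless covers it. We find that frame by the exchange procedure for barycentric spanners of Awerbuch and Kleinberg [16], using the surrogate on each frame to search for the next.

*Lemma 3:* One can compute in time $M(n)N^{O(K)}$ a frame $T$ such that $\{t:u(t)\le h\}\subset T(-2,2)^K$.

*Proof:* See Appendix III.

Once this frame and its surrogate are known, the $n$-dimensional data are no longer needed.

## IV. Evaluation of the Similarity Function

Fourier inversion expresses $J$ through $e^\psi$, but the phase of the integrand may be exponentially large. The next lemma shows that this phase is nearly linear along rays. Averaging along rays therefore cancels the regions where it is large.

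*Lemma 4:* For real $t$, extend $r\mapsto\psi(rt)$ to $\operatorname{Re}r>0$ by (4). There is an absolute constant $c_0$ such that

$$|\psi(rt)-r\psi(t)|\le c_0\,u(t)\qquad\text{whenever }|r-\tfrac32|\le1.$$

*Proof:* See Appendix IV.

A *polynomial integral* of dimension $d$ and size $s$ is a number

$$\int_{\{x\in[-1,1]^d:\ f_1(x)>0,\dots,f_m(x)>0\}}g(x)\,dx,$$

where $d,m\le s$ and $g,f_1,\dots,f_m$ are real polynomials of size at most $s$.

*Lemma 5:* In time $M(n)N^{O(K)}$ one can construct at most $K2^K$ polynomial integrals, of dimension $2K+2$ and size $\mathrm{poly}(N)$, whose sum times $(2\pi)^{-K}$ is within $2^{-b-2}$ of $J$.

*Proof:* See Appendix V.

The last ingredient is a general tool. Lairez, Mezzarobba, and Safey El Din [17] compute volumes of semialgebraic sets through differential equations, but bound the bit cost only for a fixed set. Since we need a uniform bound, we include a proof. It combines Newman's rational approximation [18], deformation from a Fermat hypersurface as used by Sertöz [19], and a norm estimate from Hodge theory.

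*Lemma 6:* For any $N\ge2$, a polynomial integral of dimension $d$ and size $N$ can be computed to error $2^{-N}$ in time $N^{O(d)}$.

*Proof:* See Appendix VI.

These lemmas give the main result.

***Theorem 1:*** *For any two GMs of word length $\ell$, with $C$ query components and $K$ database components, a deterministic algorithm computes $\mathrm{EL}(P\|Q)$ to absolute error $2^{-b}$ in*

$$C\,M(n)\,\big(K+\ell+b+\log(2nC)\big)^{O(K)}$$

*bit operations.*

*Proof:* For each query component, form (3) and apply Lemma 5. Evaluate each resulting integral to error $2^{-b-3}/(K2^K)$ by Lemma 6, at a total cost of $N^{O(K)}$. The modification of $q$ and Lemma 5 each contribute an error of at most $2^{-b-2}$. Averaging with the weights $p_j$, in sufficient precision, completes the proof. ∎

The divergence itself may be very small, so that ranking calls for relative accuracy. This comes at no further cost, because distinct mixtures are separated by a gap that does not depend on $n$.

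*Corollary 1:* If both mixtures have at most $K$ components, $\mathrm{KL}(P\|Q)$ can be computed to relative error $2^{-b}$ in $M(n)N^{O(K)}$ bit operations.

*Proof:* See Appendix VII.

A scan of the database thus finds a nearest neighbor in the KL sense, up to a factor $1+O(2^{-b})$, at this cost per item.

The proof of Theorem 1 treats the query components separately and never uses $\sum_kw_k=1$. It therefore also gives the following.

*Corollary 2:* Given sets with $|S_j|\le r$, the quantity (1) can be computed to error $2^{-b}$ in $C\,M(n)N^{O(r)}$ bit operations, for any $K$.

By (2), the similarity is thus cheap to evaluate whenever each query component is shared, up to the desired error, among a few known database components. The situation of [1, Theorem 4] is the case $r=1$ with no error.

## V. The Dependence on the Number of Components

The exponential time hypothesis (ETH) asserts that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$. It implies that no algorithm detects a $k$-clique in a graph on $v$ vertices in time $f(k)v^{o(k)}$, for any computable $f$ [20].

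***Theorem 2:*** *Under ETH, no algorithm computes $\mathrm{EL}(P\|Q)$ or $\mathrm{KL}(P\|Q)$ to error $2^{-b}$ in time $f(K)(n+\ell+b)^{o(K)}$, for any computable $f$. This holds even if $P$ is a single Gaussian with identity covariance, and the components of $Q$ have mean zero and diagonal covariances with entries in $[\frac12,1]$. With $K$ unrestricted and $b$ in unary, the problem is NP-hard under Turing reductions.*

*Proof:* See Appendix VIII.

In particular, the exponent in Theorem 1 cannot be made $o(K)$ under ETH, even if $M(n)$ is replaced by an arbitrary fixed polynomial.

## VI. Conclusion

For mixtures with few components, the conditions behind the ALA are not needed for efficient evaluation. The true divergence can be computed to any precision in time nearly linear in the dimension for diagonal covariances, and nearly that of one matrix factorization for full ones. Under ETH, the exponent of the overhead has the best possible order.

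These are results about asymptotic complexity. The constant in the exponent is large, the algorithm has not been implemented, and we do not claim that it competes with sampling at low precision. For full covariances, its $n^3$ cost is paid for each pair of mixtures, whereas the ALA can factor the database covariances in advance.

## Appendix I
## Proof of Lemma 1

The bound increases with $r$, so we may take $r=\operatorname{rank}H$. Let $\nu$ be the order of the matrices, and list singular values in decreasing order. The first $r$ singular values of $I+S+H$ are at most $1+\|S+H\|$, and $\sigma_{j+r}(I+S+H)\le\sigma_j(I+S)$. Since $\sigma\le e^{(\sigma^2-1)/2}$,

$$\prod_{j\le\nu-r}\sigma_j(I+S)\le\exp\frac{\|I+S\|_F^2-\nu+r}{2}=\exp\Big(\operatorname{Re}\operatorname{tr}S+\tfrac12\|S\|_F^2+\tfrac r2\Big).\qquad∎$$

## Appendix II
## Proof of Lemma 2

*1) Two entire functions:* Split $A(t_k)=S_k+H_k$ spectrally, with $S_k$ carrying the eigenvalues of modulus at most one. This splitting is used only in the analysis. From (5) and $\log(1+\lambda^2)\ge\frac12\min(\lambda^2,1)$,

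$$\|S_k\|_F^2+\operatorname{rank}H_k\le8(h+3).$$

Compute an integer $\tau_k$ within one of

$$\operatorname{Im}\operatorname{tr}(I-\mathrm iA(t_k))^{-1}=\sum_j\frac{\lambda_j}{1+\lambda_j^2}.$$

Since $|\lambda/(1+\lambda^2)-\lambda\mathbf 1_{|\lambda|\le1}|\le\min(\lambda^2,1)$, we have $|\tau_k-\operatorname{tr}S_k|=O(h)$. With $A=A(Tz)$ and $a=a(Tz)$, define

$$D_0(z)=e^{\mathrm i\tau\cdot z}\det(I-\mathrm iA),\qquad D_1(z)=e^{\mathrm i\tau\cdot z}\det(I-\mathrm iA+aa^T).$$

For complex $z$ with $\|z\|_\infty\le100$, apply Lemma 1 with $S=-\mathrm i\sum_kz_kS_k$. The remaining part has rank $O(Kh)$, all operator norms are at most $2^{O(N)}$, and $\|S\|_F^2=O(K^2h)$. Moreover, $|\operatorname{tr}S+\mathrm i\tau\cdot z|=O(Kh)$. Hence

$$|D_0(z)|,\ |D_1(z)|\le2^{\mathrm{poly}(N)},\qquad\|z\|_\infty\le100.\tag{6}$$

*2) Recovering $\psi$:* For real $z\in[-4,4]^K$ we have $|D_0(z)|\ge1$. The rank-one determinant identity and (4) give

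$$\psi(Tz)=\mathrm i\,c(Tz)-\frac12\Big(\frac{D_1(z)}{D_0(z)}-1\Big)-\frac12\int_0^1g_z(s)\,ds,\tag{7}$$

where

$$g_z(s)=\sum_j\frac{-\mathrm i\lambda_j}{1-\mathrm is\lambda_j}=\frac{z\cdot(\nabla D_0)(sz)}{D_0(sz)}-\mathrm i\tau\cdot z.$$

The function $g_z$ is holomorphic and bounded by $2^{O(N)}$ in the sector $|\arg s|\le\pi/4$.

Discard $[0,2^{-L}]$ from the integral, and cut each remaining dyadic interval $[x,2x]$ into eight equal pieces. On each piece, integrate the polynomial that interpolates $g_z$ at $L$ equally spaced points. Hermite's remainder formula, on circles of radius $x/2$, bounds the total error by $2^{O(N)-L}$. Take $L=O(h')$ large enough. The integral in (7) is then replaced by a sum over $\mathrm{poly}(N)$ nodes. The nodes and weights are rationals of $\mathrm{poly}(N)$ bits, independent of $z$.

*3) Interpolation:* Interpolate $D_0$ and $D_1$ on an equally spaced grid in $[-4,4]^K$, with $L'$ points per axis. Apply Hermite's formula one variable at a time, on circles of radius 100. By (6), the error on the polydisc of radius five is at most $2^{\mathrm{poly}(N)}(9/96)^{L'}$. By Cauchy's estimate, the same bound holds for first derivatives on $[-4,4]^K$.

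Choose $L'=\mathrm{poly}(N)$ large enough, and round the coefficients to sufficiently fine dyadic numbers of $\mathrm{poly}(N)$ bits. Substituting the resulting polynomials $\tilde D_0,\tilde D_1$ in the discretized (7) gives a total error of at most $2^{-h'}$, and $|\tilde D_0|\ge\frac12$ on the cube. Take for $V$ the product of $4|\tilde D_0(sz)|^2$ over the quadrature nodes $s$ and $s=1$. Then $U$ and $V$ have size $\mathrm{poly}(N)$, and can be expanded in time $N^{O(K)}$.

*4) Cost:* The large matrices enter only through $K$ inverses and $2(L')^K$ determinants, all at real points and to $\mathrm{poly}(N)$ bits. Each matrix has Hermitian part at least $I$ and norm at most $2^{O(N)}$. The same is true of all its Schur complements. Gaussian elimination without pivoting therefore attains the required accuracy with $\mathrm{poly}(N)$-bit numbers, in time $M(n)\,\mathrm{poly}(N)$ per matrix. ∎

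## Appendix III
## Proof of Lemma 3

We use the following result [21]. The feasibility of $m$ polynomial equations and inequalities in $K$ real variables, of degree at most $D\ge2$ and with $L$-bit integer coefficients, can be decided in $\mathrm{poly}(L)(mD)^{O(K)}$ bit operations.

Start from $T=2^{-cN}I$, which is a frame if the constant $c$ is large. Given a frame, compute $\tilde\psi=U/V$ by Lemma 2, and decide whether there is a $z$ with

$$\|z\|_\infty=2,\qquad-\operatorname{Re}U(z)\le(h+1)V(z).\tag{8}$$

If there is none, then $u(Tz)>h$ on the boundary of the cube. Monotonicity along rays gives the desired inclusion.

Otherwise, repeated bisection with the same test locates a solution $z$ of (8) to within $2^{-L}$. It satisfies $u(Tz)\le h+2$. Multiply the approximation by $T$ and round to multiples of $2^{-L}$, obtaining a vector $t$ with $|t-Tz|\le2^{O(N)-L}$.

Since $\|(I-\mathrm iA)^{-1}\|\le1$ at real points, the gradient of $u$ is at most $2^{O(N)}$ near $Tz$. Also, $\|T^{-1}\|\le2^{O(KN)}$ as long as $|\det T|$ has not decreased. A single choice of $L=O(KN)$, valid in all rounds, therefore ensures that

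$$u(t)\le h+3,\qquad\|T^{-1}t\|_\infty\ge\tfrac32.$$

By Cramer's rule, replacing a suitable column of $T$ by $t$ multiplies $|\det T|$ by at least $\frac32$. All frames have $|\det T|\le2^{O(KN)}$, so the procedure stops after $O(KN)$ rounds. ∎

## Appendix IV
## Proof of Lemma 4

The disc is a compact subset of the right half-plane. On it, $|1-\mathrm ir\lambda|$ is therefore comparable to $1+|\lambda|$, uniformly in real $\lambda$. The difference

$$\log(1-\mathrm ir\lambda)-r\log(1-\mathrm i\lambda)$$

is $O(\lambda^2)$ for $|\lambda|\le1$, because the linear terms cancel, and $O(1+\log|\lambda|)$ otherwise. In both cases it is $O(\log(1+\lambda^2))$. Furthermore,

$$\frac{r^2}{1-\mathrm ir\lambda}-\frac{r}{1-\mathrm i\lambda}=\frac{r(r-1)}{(1-\mathrm ir\lambda)(1-\mathrm i\lambda)}=O\Big(\frac1{1+\lambda^2}\Big).$$

Insert these bounds in (4) and compare with (5). ∎

## Appendix V
## Proof of Lemma 5

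We make four approximations, each with error at most $2^{-b-4}$.

*1) Large values:* Since $|F(y)|\le\|y\|_\infty+\log K$ and $\mathbb E|q(Z)|^2\le2^{O(N)}$, we may restrict (3) to $\|q(Z)\|_\infty<R$, for an integer $R=2^{O(N)}$. The integral of $|F|$ over this box is at most $2^{O(KN)}$.

Let $\varpi$ be the probability density on $[1,2]$ proportional to $((r-1)(2-r))^L$. Its normalizing factor is an integer at most $(2L+1)4^L$. By (5), $e^\psi$ is integrable. Apply Fourier inversion, substitute $rt$ for $t$, and average over $r$. The restricted expectation becomes

$$\frac1{(2\pi)^K}\int_{\|y\|_\infty<R}F(y)\int_{\mathbb R^K}\mathcal I(t,y)\,dt\,dy,\qquad\mathcal I(t,y)=\int_1^2\varpi(r)\,r^Ke^{\psi(rt)-\mathrm irt\cdot y}\,dr.\tag{9}$$

*2) Small amplitude:* If $u(t)>h$, monotonicity and (5) give

$$|\mathcal I(t,y)|\le2^Ke^{-h/2}e^{-\eta^2|t|^2/4}.$$

The integral of $|F\mathcal I|$ over this region is at most $2^{O(KN)}e^{-h/2}$, whatever the value of $L$. Fix $h$ to be a large constant multiple of $KN$.

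*3) Large phase:* Suppose that $u(t)\le h$, and put $\Phi=\operatorname{Im}\psi(t)-t\cdot y$. By Lemma 4, the exponential in (9) is $e^{\mathrm ir\Phi}$ times a holomorphic function of $r$, bounded by $2^{O(h)}$ on $|r-\frac32|\le1$. Integrate by parts $L$ times. The boundary terms vanish, and Cauchy's estimate on circles of radius $\frac12$ yields

$$|\mathcal I(t,y)|\le2^{O(h)}(c_1L/|\Phi|)^L$$

for an absolute integer $c_1$. The region $|\Phi|\ge2c_1L$ thus contributes at most $2^{O(h)-L}$ to the integral of $|F\mathcal I|$. Fix $L$ to be a large constant multiple of $h$.

Both estimates bound absolute values. We may therefore restrict (9) to any set containing $\{u\le h,\ |\Phi|\le2c_1L\}$. Take $T$ and $\tilde\psi$ from Lemmas 3 and 2, substitute $t=Tz$, and use the set $\mathcal B$ defined by

$$\|z\|_\infty<2,\qquad\|y\|_\infty<R,\qquad1<r<2,$$

$$-\operatorname{Re}\tilde\psi(z)<h+1,\qquad|\operatorname{Im}\tilde\psi(z)-Tz\cdot y|<2c_1L+1.$$

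After multiplication by $V$ where needed, these are polynomial inequalities of size $\mathrm{poly}(N)$.

*4) Polynomial approximation:* On $\mathcal B$, the exponent in (9) has nonpositive real part and, by Lemma 4, modulus $O(h)$. Let $h'\ge h$. Replace $\psi(rTz)$ by $\tilde\psi(rz)$, and the exponential by its Taylor polynomial of degree $O(h')$. The error is $O(2^{-h'})$.

Next, partition the values of $y$, up to a null set, according to the index $k^*$ of the largest coordinate and the set of $k$ with $y_{k^*}-y_k<h'$. This gives at most $K2^K$ polyhedra. On each, write

$$F(y)=y_{k^*}+\log\sum_ke^{-(y_{k^*}-y_k)}.$$

Drop the terms with $y_{k^*}-y_k>h'$, and replace the others by Taylor polynomials of degree $O(h')$. The sum then lies in $[\frac12,2K]$. Replace the logarithm by its Taylor polynomial about $2K$, of degree $O(Kh')$. This approximates $F$ to within $O(K2^{-h'})$.

The total error of this step is at most $2^{O(KN)-h'}$, so $h'=O(KN)$ suffices.

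On each piece, the real part of the integrand, including the factor $|\det T|$, is now a ratio $g/f$ of polynomials of size $\mathrm{poly}(N)$. Here $f$ is a power of $V(rz)$, so $f\ge1$. Introduce one more variable $\xi$, subject to $\xi>0$ and $\xi f<1$, and integrate $g$ instead. Rescaling the variables to $[-1,1]$ gives the required integrals. ∎

## Appendix VI
## Proof of Lemma 6

Notation in this appendix is local. The letter $E$ denotes a positive integer bounded by $N^{O(d)}$, which may increase from one occurrence to the next.

### A. Reduction to a Rational Integral

By adding dummy variables, assume that $d\ge3$ is odd. Append the polynomials $1-x_i^2$ to the $f_i$, clear denominators, and enlarge $N$ accordingly. If some $f_i$ is identically zero, the integral vanishes. Otherwise, following [18], put

$$\nu(t)=\prod_{l=-h}^{h}(t+2^l)^h,\qquad\sigma(t)=\frac{\nu(t)^2}{\nu(t)^2+\nu(-t)^2},\qquad\chi(x)=\frac1{1+(|x|^2/2d)^h}.$$

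Both denominators are at least one. For $2^{-h}\le t\le2^h$, some $t/2^l$ lies in $[1,2]$, so $|\nu(-t)/\nu(t)|\le3^{-h}$. Thus $\sigma(t)\in[0,1]$ is within $2^{-h}$ of $\mathbf 1_{t>0}$ whenever $2^{-h}\le|t|\le2^h$.

On the cube, $\chi$ is within $2^{-h}$ of one. For $h\ge N+d$, the integral of $|g|\chi$ outside the ball $|x|^2\le4d$ is at most $2^{\mathrm{poly}(N)-h}$. Inside this ball, $|f_i|\le2^h$ once $h\ge\mathrm{poly}(N)$.

It remains to bound the sets where some $|f_i|$ is small. A nonzero integer polynomial $f$ of degree at most $N$ satisfies

$$\operatorname{vol}\{x\in[-\rho,\rho]^d:|f(x)|<\delta^N\}\le2N\delta(2\rho)^{d-1},\qquad0<\delta<1.$$

To see this, factor $f$ in $x_d$, then factor its leading coefficient in $x_{d-1}$, and continue until a nonzero integer remains. There are at most $N$ linear factors in all. Each has modulus below $\delta$ on a set of volume at most $2\delta(2\rho)^{d-1}$.

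Consequently, the integral over $\mathbb R^d$ of $g\chi\prod_i\sigma(f_i)$ differs from the desired one by at most $2^{\mathrm{poly}(N)-h/N}$. Fix a sufficient $h=\mathrm{poly}(N)$. The new integrand is a ratio $U/V$ of integer polynomials of size $\mathrm{poly}(N)$, with

$$V\ge1,\qquad|U/V|\le2^{\mathrm{poly}(N)}(1+|x|)^{-d-1}.$$

Choose an even $D=\mathrm{poly}(N)$ with $D\ge\max(\deg V,\deg U+d+1)$. Using a variable $x_0$, homogenize $V$ to degree $D$ and $U$ to degree $D-d-1$. Set

$$W_0=\sum_{i=0}^dx_i^D,\qquad W_s=W_0+sV.$$

Integrals over $\mathbb R^d$ are taken at $x_0=1$. There, $\operatorname{Re}s\ge0$ implies $|W_s|\ge\max(W_0,|s|)$, and so

$$\Big|\frac UV-\frac{sU}{W_s}\Big|\le\Big|\frac UV\Big|\min\Big(1,\frac{W_0}{|s|}\Big).$$

Splitting at $|x|=|s|^{1/(2D)}$ bounds the integral of the right side by $2^{\mathrm{poly}(N)}|s|^{-1/(2D)}$. It is therefore enough to evaluate $s\int U/W_s$ at one point of the right half-plane with sufficiently large modulus $|s|=2^{\mathrm{poly}(N)}$.

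### B. A Differential System

Let $\mathcal S_j$ be the space of homogeneous polynomials of degree $jD-d-1$. Let $\Omega$ be the homogeneous $d$-form that equals $dx_1\cdots dx_d$ at $x_0=1$. For a smooth hypersurface $X=\{W=0\}\subset\mathbb P^d$ of degree $D$, and for $g\in\mathcal S_j$, let $[g]$ be the class of $(j-1)!\,g\,\Omega/W^j$ in $H^d(\mathbb P^d\setminus X)$. We use four known facts.

**(F1)** The residue map identifies this space with the primitive cohomology of $X$ in degree $d-1$. Bases of the spaces $\mathcal S_j$ modulo the Jacobian ideal of $W$, for $1\le j\le d$, together give a basis of it. The relation $[f\,\partial_iW]=[\partial_if]$ holds, and $\mathcal S_1$ corresponds to holomorphic forms [22], [23].

**(F2)** The cup product $\langle\cdot,\cdot\rangle$ on primitive cohomology is nondegenerate. The Hodge inner product is $\pm\langle\mathcal Cv,\bar v'\rangle$, where the Weil operator $\mathcal C$ is real and unitary [23]. Hence $|\langle v,v'\rangle|\le\|v\|\|v'\|$, and the Gram determinant of a basis equals the modulus of the determinant of its cup-product matrix. A holomorphic form satisfies $\|v\|^2=|\int_Xv\wedge\bar v|$.

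**(F3)** For $g\in\mathcal S_j$ and $g'\in\mathcal S_{d+1-j}$, the Carlson–Griffiths formula [24] gives

$$|\langle[g],[g']\rangle|=(2\pi)^{d-1}D\,\Big|\operatorname{Res}_0\frac{gg'\,dx_0\cdots dx_d}{\partial_0W\cdots\partial_dW}\Big|,$$

where $\operatorname{Res}_0$ is the Grothendieck residue.

**(F4)** In a polarized variation of Hodge structure of rank $r$ on a disc, the Higgs field has norm $O(r^{3/2})$ with respect to the hyperbolic metric. This is Simpson's basic estimate, with the explicit constant of [25, §§16, 58]. The derivative of $\log\|v\|$, for a nonzero flat section $v$, is at most a constant times this norm. Thus, in a holomorphic family of smooth hypersurfaces over a disc, the norm of a flat primitive class varies by a factor of at most $2^{O(r^2)}$ on the concentric disc of half the radius.

Call a monomial *reduced* if all its exponents are at most $D-2$. Every monomial of $\mathcal S_1$ is reduced, and none of $\mathcal S_{d+1}$ is. Define a linear map $L_j(s)$ on $\mathcal S_j$ as follows. It fixes the reduced monomials. It sends any other monomial $fx_i^{D-1}$, with $i$ as small as possible, to $f\,\partial_iW_s/D$. Then $L_j(0)=I$. Put

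$$\Delta(s)=\prod_{j=2}^{d+1}\det L_j(s).$$

If $\Delta(s)\ne0$, the Jacobian ideal of $W_s$ contains $\mathcal S_{d+1}$, so $X_s=\{W_s=0\}$ is smooth. By (F1), the classes $\omega_\alpha=[x^\alpha]$ of the reduced monomials in $\mathcal S_1,\dots,\mathcal S_d$ span the primitive cohomology. They form a basis at $s=0$, and the rank $r\le E$ is constant, so they form a basis whenever $\Delta(s)\ne0$.

The derivative of $\omega_\alpha$ in $s$ is $-[Vx^\alpha]$. Express it in the basis by Griffiths–Dwork reduction: invert $L_j$, apply $[f\,\partial_iW_s]=[\partial_if]$, and continue in $\mathcal S_{j-1}$. Each $L_j$ is inverted at most once. This gives $\omega'=B(s)\omega$, where $\Delta$ and the entries of $\Delta B$ are polynomials of size $E$, computable in time $E$ by linear algebra.

For $\operatorname{Re}s\ge0$, real projective space is disjoint from $X_s$. It is an oriented cycle because $d$ is odd. Hence the integrals

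$$y_\alpha(s)=(j-1)!\int_{\mathbb R^d}\frac{x^\alpha}{W_s^j}\,dx,\qquad x^\alpha\in\mathcal S_j\text{ reduced},$$

satisfy

$$y'=B(s)\,y.\tag{10}$$

To find the initial values, integrate $x^\alpha e^{-W_0}$ over $\mathbb R^{d+1}$ with the substitution $x=x_0(1,z)$. This gives

$$y_\alpha(0)=\frac D2\prod_{i=0}^d\frac2D\,\Gamma\Big(\frac{\alpha_i+1}D\Big)\tag{11}$$

if all $\alpha_i$ are even, and $y_\alpha(0)=0$ otherwise. Since $U\in\mathcal S_1$, the integral $\int U/W_s$ is a known combination of the $y_\alpha(s)$.

### C. Growth of the Solutions

Fix $E_0=N^{O(d)}$, and let

$$\mathcal R=\{s:\ |s|\le2^{E_0},\ \ |1-s/a|\ge1/E_0\text{ for every root }a\text{ of }\Delta\}.$$

We claim that, for any disc in $\mathcal R$, the fundamental matrix of (10) normalized at the center has norm at most $2^E$ on the disc of half the radius. To prove this, we compare the Hodge norm with the coordinate norm in the basis $\omega$.

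*1) Upper bound:* Put $\Lambda=2+|s|+|\Delta(s)|^{-1}$. Inverting $L_{d+1}$ expresses each $x_i^{(d+1)(D-1)}$ as a combination of the partial derivatives of $W_s$, with coefficients bounded by $\Lambda^E$. Therefore

$$\max_i|\partial_iW(x)|\ge\Lambda^{-E}\qquad\text{for all complex }x\text{ with }\|x\|_\infty=1,\tag{12}$$

where $W=W_s$.

Factor $x^\alpha\in\mathcal S_j$ into monomials as $m_0m_1\cdots m_{j-1}$, with $m_0\in\mathcal S_1$ and the other factors of degree $D$. The bound (12) persists for $W=W_s+\sum_{l\ge1}\tau_lm_l$, with $\tau$ in a polydisc of radius $\Lambda^{-E}$.

Take such a $W$ and a point of $\{W=0\}$. Normalize a coordinate $x_k$ of largest modulus to one. By (12) and Euler's identity, $|\partial_iW|\ge\Lambda^{-E}$ for some $i\ne k$. On the part of the hypersurface where this holds, the residue of $m_0\Omega/W$ is

$$\pm\frac{m_0}{\partial_iW}\bigwedge_{l\ne i,k}dx_l.$$

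The projection to the coordinates $x_l$, $l\neq i,k$, maps this part into the unit polydisc and is at most $D$-to-one. Summing over $i$ and $k$, (F2) gives $\|[m_0]\|\le\Lambda^E$.

Transport these classes flatly to $\tau=0$. By (F4), applied on lines through the origin, their norms there are still at most $\Lambda^E$ for $\tau$ in the polydisc of half the radius. They depend holomorphically on $\tau$, and $\omega_\alpha=\pm\partial_{\tau_1}\cdots\partial_{\tau_{j-1}}[m_0]$ at $\tau=0$. Cauchy's estimate yields

$$\|\omega_\alpha\|\le\Lambda^E.\tag{13}$$

*2) Lower bound:* Let $G(s)$ be the cup-product matrix of the $\omega_\alpha$. Its determinant is single-valued, holomorphic, and nonzero away from the roots of $\Delta$. By (13), $|\det G|\le\Lambda^E$. Hence $p=\Delta^E\det G$ extends to an entire function of polynomial growth. It is thus a polynomial of degree $N^{O(d)}$, and all its roots are roots of $\Delta$.

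At $s=0$, the cup product is invariant under multiplication of the coordinates by $D$th roots of unity. It follows that $G_{\alpha\beta}(0)=0$ unless $\alpha+\beta=(D-2,\dots,D-2)$. In that case, (F3) gives $|G_{\alpha\beta}(0)|=(2\pi)^{d-1}D^{-d}$. Thus $|p(0)|\ge2^{-E}$. Writing $p(s)=p(0)\prod(1-s/a)$, we obtain $|\det G|\ge2^{-E}$ on $\mathcal R$.

*3) Comparison:* On $\mathcal R$ we have $\Lambda\le2^E$. By (13) and (F2), the Hodge Gram matrix has entries at most $2^E$ and determinant at least $2^{-E}$. The Hodge and coordinate norms therefore agree within a factor $2^E$.

The coordinate vectors of flat classes are the solutions of $c'=-B^Tc$. By (F4), their lengths change by a factor between $2^{-E}$ and $2^E$ on the smaller disc. Since $c^Ty$ is constant for every solution $y$ of (10), the claim follows by duality.

### D. Numerical Solution

The polynomial $\Delta$ has at most $E$ roots, all of modulus at least $a_0=2^{-E}$. Approximate them, and choose a rational $\lambda\in[0,1]$, of at most $E$ bits, such that the ray through $1+\mathrm i\lambda$ makes an angle of at least $1/E$ with every root. For some $\vartheta=1/E$, every point $s$ of the ray and every root $a$ then satisfy

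$$|s-a|\ge2\vartheta\max(|s|,|a|).$$

For $|s|\le2^{\mathrm{poly}(N)}$, the disc about $s$ of radius $\vartheta\max(|s|,a_0)$ therefore lies in $\mathcal R$, for a suitable $E_0$.

Follow the points $s_l=(1+\mathrm i\lambda)\rho_l$, where

$$\rho_0=0,\qquad\rho_{l+1}=\rho_l+\frac\vartheta8\max(\rho_l,a_0).$$

They reach the modulus required in Part A after at most $E$ steps, and each has at most $E$ bits. Every step is at most a quarter of the radius of the corresponding disc.

By Part C and Cauchy's estimate, the first $L$ Taylor terms of the local fundamental matrix give the transition from $s_l$ to $s_{l+1}$ with error at most $2^{E-L}$. These terms are computed exactly from $\Delta y'=(\Delta B)y$, in time polynomial in $E$ and $L$. The product of the transitions has at most $E$ factors, each of norm at most $2^E$, so it amplifies errors by at most $2^{N^{O(d)}}$. It is therefore enough to take $L=N^{O(d)}$ and to evaluate (11) to $N^{O(d)}$ bits. The total cost is $N^{O(d)}$. ∎

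## Appendix VII
## Proof of Corollary 1

It suffices to show that

$$P\ne Q\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\ge2^{-\ell\,\mathrm{poly}(K)}.\tag{14}$$

Indeed, Theorem 1 with $b+\ell\,\mathrm{poly}(K)$ bits then evaluates $\mathrm{EL}(P\|P)-\mathrm{EL}(P\|Q)$ accurately enough to recognize the value zero, and otherwise to give relative error $2^{-b}$. We prove (14) through a moment of low order, an approach familiar from mixture learning [26].

Combine identical components to write $P-Q$ as a combination of $m\le2K$ distinct Gaussians, with nonzero coefficients $c_i$. Choose a direction in which their projections are distinct. The moment generating functions of the projections have the form $f_i(t)=e^{\alpha_it+\gamma_it^2/2}$. They grow at distinct rates and are thus linearly independent. Their Wronskian is $\prod_if_i$ times a nonzero polynomial of degree at most $m(m-1)/2$.

If $\sum_ic_if_i$ vanishes to order $o$ at zero, substituting it for $f_1$ shows that the Wronskian vanishes to order at least $o-m+1$. Hence $o\le m^2$, and some monomial $x^\beta$ of degree at most $4K^2$ has different expectations under $P$ and $Q$.

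This monomial involves at most $4K^2$ coordinates. The difference $\delta$ of its expectations is therefore an integer polynomial, of degree $\mathrm{poly}(K)$, in $\mathrm{poly}(K)$ of the parameters. It follows that $|\delta|\ge2^{-\ell\,\mathrm{poly}(K)}$. The expectations of $x^{2\beta}$ are at most $2^{\ell\,\mathrm{poly}(K)}$. By the Cauchy–Schwarz inequality and the Hellinger bound on the divergence,

$$\delta^2\le2\int x^{2\beta}(P+Q)\,dx\int(\sqrt P-\sqrt Q)^2dx\le2^{\ell\,\mathrm{poly}(K)}\,\mathrm{KL}(P\|Q),$$

which proves (14). ∎

## Appendix VIII
## Proof of Theorem 2

Take a graph on the vertices $1,\dots,v$ and an integer $2\le k\le v$. Put $m=kv$, and let $\beta=(\beta_0,\dots,\beta_k)$ range over the nonnegative integer vectors with sum $m$. Let $H(\beta)$ be the number of pairs $1\le i<j\le k$ for which $\beta_i$ and $\beta_j$ are not two adjacent vertices. The graph has a $k$-clique if and only if $H(\beta)=0$ for some $\beta$.

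*1) Encoding the graph:* Put $R=(m+1)^2$. Use one coordinate $a=(i,j,p)$ for each pair $1\le i<j\le k$ and each $1\le p\le R$, so that $n=\binom k2R$. For $0\le l\le k$, set

$$B_{a,l}=\frac{p/m+\mathbf 1_{l=i}+(m+1)\mathbf 1_{l=j}}R\in[0,1].$$

Then

$$B_a(\beta):=\sum_l\beta_lB_{a,l}=\frac{p+z_{ij}}R,\qquad z_{ij}=\beta_i+(m+1)\beta_j.$$

The integer $z_{ij}\in\{0,\dots,R-1\}$ determines the pair $(\beta_i,\beta_j)$. The $R\times R$ Cauchy matrix with entries $1/(R+p+z)$ is invertible. We can therefore compute, in time $\mathrm{poly}(v)$, rationals $\theta_a$ such that

$$H(\beta)=\sum_a\frac{\theta_a}{1+B_a(\beta)}\qquad\text{for all }\beta.\tag{15}$$

*2) The mixtures:* Let $G$ be the standard normal density, and let $G_l$ be the centered Gaussian with diagonal variances $1/(1+B_{a,l})$. For $\zeta>0$, define

$$Q_\zeta=\frac{G+\zeta\sum_{l=0}^kG_l}{1+(k+1)\zeta},\qquad S=\sum_{l=0}^k\frac{G_l}G.$$

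The mixture $Q_\zeta$ has $K=k+2$ components, and $0<S\le(k+1)2^n$.

Let $P_\lambda$ be the Gaussian with identity covariance and means $\mu_a=\sqrt{1+2\lambda\theta_a}$, where $|\lambda\theta_a|\le\frac14$ for all $a$. Since $|\nabla\log Q_\zeta(x)|\le2|x|$, rounding these means changes the similarity by at most $\mathrm{poly}(n)$ times the rounding error.

*3) Extracting a moment:* Up to explicit terms, both $\mathrm{EL}(P_\lambda\|Q_\zeta)$ and $-\mathrm{KL}(P_\lambda\|Q_\zeta)$ equal

$$\phi(\zeta)=\mathbb E_{P_\lambda}\log(1+\zeta S).$$

This function is holomorphic and bounded by one for $|\zeta|\le2^{-n-1}/(k+1)$. Its $m$th Taylor coefficient is $(-1)^{m-1}\mathbb E_{P_\lambda}[S^m]/m$.

For $\delta\le2^{-\mathrm{poly}(v)}$, the divided difference of $\phi$ at $\delta,2\delta,\dots,(m+1)\delta$ is within $2^{\mathrm{poly}(v)}\delta$ of this coefficient. It amplifies errors in the values by at most $(2/\delta)^m$. Thus $m+1$ evaluations, with $\ell,b=\mathrm{poly}(v)$, determine $\mathbb E_{P_\lambda}[S^m]$ to any prescribed polynomial number of bits.

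*4) Detecting the clique:* For a scalar $x$ that is normal with mean $\mu$ and unit variance,

$$\mathbb E\,e^{-Bx^2/2}=(1+B)^{-1/2}\exp\Big(-\frac{\mu^2}2+\frac{\mu^2}{2(1+B)}\Big).$$

Expanding $S^m$ and using (15) gives

$$e^{\lambda\sum_a\theta_a}\,\mathbb E_{P_\lambda}[S^m]=\sum_\beta\kappa_\beta\,e^{\lambda H(\beta)},\tag{16}$$

where

$$\kappa_\beta=\binom m\beta\prod_a\left(\frac{\prod_l(1+B_{a,l})^{\beta_l}}{1+B_a(\beta)}\right)^{1/2}\exp\Big(-\frac{B_a(\beta)}{2(1+B_a(\beta))}\Big)\ \ge\ e^{-n/2}.$$

The right side of (16) is a polynomial in $e^\lambda$ of degree at most $k^2$. Its constant term is zero if there is no $k$-clique, and at least $e^{-n/2}$ otherwise. Recover that term by interpolation at $e^\lambda=1+j\delta'$, for $0\le j\le k^2$, with $\delta'=2^{-\mathrm{poly}(v)}$ small enough for these values of $\lambda$ to be admissible. This amplifies errors by at most $2^{\mathrm{poly}(v)}$.

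The clique problem is thus decided by $\mathrm{poly}(v)$ evaluations with $K=k+2$ and $n,\ell,b=\mathrm{poly}(v)$, plus polynomial time. This proves NP-hardness. An algorithm with running time $f(K)(n+\ell+b)^{o(K)}$ would detect $k$-cliques in time $f(k+2)\,v^{o(k)}$, which contradicts ETH by [20]. ∎
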